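# Heterogeneity Sets the Scale, Non-stationarity Sets the Tail: Limiting Loss Laws of Convex FedAvg under Client Unavailability

Claude

*Autonomous unpublished manuscript*

## Abstract

When availability probabilities are constant in time, FedAvg with a small learning rate minimizes a reweighted objective. We describe what happens when they vary, for nonnegative smooth convex losses and updates normalized by the number of clients. Let the clients' base rates differ by a factor $H$, and let each probability move between its base rate and $R>1$ times that rate. Let $X$ be the loss at a random round, weighted by the base rates and divided by its minimum.

We determine all laws that $X$ can approach as the learning rate vanishes. They are exactly the laws on $[1,\infty)$ with $\mathbb E[X\mid X>\lambda]\le R\lambda$ for every $\lambda\ge1$. Necessity follows from a finite-time bound that allows correlated, history-dependent availability and involves no condition number. Sufficiency holds for ridge-regularized logistic regression with offsets under independent, slowly periodic availability, with the size and condition number of the instance depending on the accuracy.

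Consequently, in this limit, the worst-case fraction of rounds in which the global loss exceeds $k\ge1$ times the stationary bound $HRF^\star$ is exactly $k^{-R/(R-1)}$. We also show that a single inequality decides which closed curves and loss profiles the limiting dynamics can approximate.

## 1 Introduction

FedAvg [3] trains a shared model from the updates of whichever clients are available. If client $i$ appears with a fixed probability $p_i$, the resulting bias is well understood: the method minimizes $\sum_i p_iF_i$ in place of $\sum_iF_i$ [4].

Xiang, Ioannidis, Yeh, Joe-Wong and Su [1] study probabilities $p_i^t$ that also change over time. Their experiments show that this hurts FedAvg, and they design a method, FedAWE, that removes the bias. They do not characterize the bias itself, and they suggest that a clean analogue of the reweighted objective may not exist [1, Section 4]. The corresponding section of their extended version [2] also proceeds by examples. This leaves open what FedAvg does under non-stationary availability, and how that effect differs from the effect of heterogeneity.

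We answer both questions for convex losses and vanishing learning rates. The iterates need not settle, so we describe their limit cycles and the distribution of their loss over rounds. We write $H$ for the ratio between clients' base rates and $R$ for the range over which a single client's probability varies.

**Contributions.**

- In Section 4, we prove that a closed curve with a prescribed loss profile can be approximated by the limiting dynamics if and only if it satisfies one two-point inequality (Theorem 1).
- In Section 5, we prove a finite-time tail bound for FedAvg with local steps and stochastic gradients. It needs neither strong convexity nor independent availability (Theorem 2).
- We show that the inequality behind this bound is the only constraint on the limiting loss law. Every law that obeys it is approximated on a logistic regression instance with offsets (Theorem 3).
- We obtain the exact worst-case tail (Corollary 1). Heterogeneity multiplies the loss level by $H$, whereas non-stationarity produces a power law of index $R/(R-1)$. In particular, the limiting laws have uniformly bounded variance if and only if $R<2$.

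## 2 Related Work

**Bias under uneven participation.** Wang and Ji [4] identify the reweighted objective for fixed probabilities. Rodio et al. [5] obtain it for a fixed ergodic Markov chain and decreasing learning rates. Cho et al. [6] allow model-dependent selection and bound the last-iterate bias on strongly convex problems by a term proportional to the condition number. Our bounds concern a random round and are free of the condition number. To our knowledge, no earlier work determines the attainable loss distributions or limit cycles.

**Periodic participation.** Eichner et al. [9] show that block-cyclic data can slow SGD down. The analyses in [7, 8] prove convergence when participation is balanced over a window and the learning rate is small relative to that window. Our converse results lie in the complementary regime, where the period is proportional to the inverse learning rate. Charles and Rush [10] exhibit closed orbits caused by local steps on non-convex losses. Heavy tails also arise in SGD from multiplicative noise at a fixed learning rate [11]. The tails found here need no gradient noise and persist as the learning rate vanishes.

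**Techniques.** Comparing an iterate with an earlier one is a standard device in last-iterate analysis [12]. The passage from a level-set inequality to a power tail is classical for Muckenhoupt $A_1$ weights, where the exponent $R/(R-1)$ also appears [13]. Our nested loops are inspired by staircase laminates [14]. Theorem 1 is in the spirit of convex interpolation [15] and of the realization of self-contracted curves as gradient flows [16]. Those results construct one function, while we need a fixed family of losses and a schedule of bounded weights. Lemma 1 is an instance of the ODE method [18].

## 3 Problem Formulation

The global objective of $m$ clients is $F=\frac1m\sum_{i=1}^mF_i$, and $F^\star=\inf F$. In round $t$, each client in the available set $\mathcal A^t$ starts from $x_i^{(t,0)}=x^t$ and takes $s$ stochastic gradient steps of size $\eta_l$. The server sets

$$
x^{t+1}=x^t-\frac{\eta_g}{m}\sum_{i=1}^m\mathbf 1_{\{i\in\mathcal A^t\}}\big(x^t-x_i^{(t,s)}\big).\tag{1}
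$$

This is the variant called FedAvg over all clients in [1]. Section 5.4 treats averaging over active clients. We assume $\eta_g\ge1$ and put $\eta=\eta_l\eta_gs$. Limits $\eta\to0$ are taken with $s$ and $\eta_g$ fixed. Let $\mathcal F^t$ be the history before round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F^t]$.

**Assumption 1.** There are $R>1$ and base rates $\delta_i\in(0,1/R]$ such that $p_i^t=\mathbb P(i\in\mathcal A^t\mid\mathcal F^t)$ lies in $[\delta_i,R\delta_i]$. Given $\mathcal F^t$, the set $\mathcal A^t$ is independent of the samples of round $t$.

Availability may therefore be correlated across clients and may depend on the past. Set

$$
\delta=\min_i\delta_i,\qquad c_i=\frac{\delta_i}{\delta},\qquad H=\max_ic_i,\qquad \tilde F=\frac1m\sum_{i=1}^mc_iF_i,\qquad \alpha=\frac R{R-1}.
$$

**Assumption 2.** Each $F_i$ is nonnegative, convex and $L$-smooth. The function $\tilde F$ has a minimizer $\tilde x$, and $\tilde F^\star=\tilde F(\tilde x)>0$.

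**Assumption 3.** Samples are drawn afresh and independently across clients and steps. Stochastic gradients are unbiased and have variance at most $\sigma^2$.

Note that $F\le\tilde F\le HF$. The model $p_i^t\in[\delta,\delta_{\max}]$ of [1] corresponds to $H=1$, $\tilde F=F$ and $R=\delta_{\max}/\delta$.

A *logistic instance* has $H=1$ and

$$
F_i(x)=c_0\log\big(1+e^{\langle a_i,x\rangle+b_i}\big)+\tfrac\mu2\|x\|^2
$$

with common constants $c_0,\mu>0$. Each client thus holds one example with an offset $b_i$.

## 4 Non-stationarity Can Replace the Biased Optimum by a Limit Cycle

A *schedule* is a measurable map $w:[0,\infty)\to[1,R]^m$. With $\theta=\eta\delta$, it generates availability that is independent across clients and rounds, with

$$
p_i^t=\frac{\delta_i}{\theta}\int_{t\theta}^{(t+1)\theta}w_i(r)\,dr.\tag{2}
$$

The associated flow is

$$
\dot u(r)=-\frac1m\sum_{i=1}^mc_i\,w_i(r)\,\nabla F_i(u(r)).\tag{3}
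$$

**Lemma 1 (Tracking).** Suppose Assumptions 2 and 3 hold and each $F_i$ is strongly convex. Let availability be generated by (2), and let $u(0)=x^0$. Then, for all small $\eta$,

$$
\sup_t\mathbb E\|x^t-u(t\theta)\|^2\le C\eta,
$$

where $C$ does not depend on $\eta$.

**Example 1 (Stationary availability).** If $w$ is constant in Lemma 1, the flow converges to the minimizer $\hat x$ of $f=\frac1m\sum_ic_iw_iF_i$. Since $F\le f\le HRF$, we have $F(\hat x)\le HRF^\star$. We call $HRF^\star$ the *stationary bound*.

**Definition 1.** A *loop* is a pair $(y,\phi)$ of continuous functions with a common period $P$, where $y:\mathbb R\to\mathbb R^d$ is piecewise $C^1$ and $\phi$ is positive. Its *slack*, defined wherever $\dot y(r)$ exists, is

$$
S(r,r')=R\phi(r')-\phi(r)-\langle\dot y(r),\,y(r)-y(r')\rangle .
$$

The loop is *feasible* if $S\ge0$, and *strictly feasible* if $\inf S>0$.

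The loop is *realizable* if, for every $\epsilon>0$, there are an instance on some $\mathbb R^d\times\mathbb R^N$ satisfying Assumption 2, a schedule, and a solution of (3) with

$$
\limsup_{r\to\infty}\Big(\|u(r)-(y(r),0)\|+|\tilde F(u(r))-\phi(r)|\Big)\le\epsilon.\tag{4}
$$

**Theorem 1 (Limit cycles).** A loop is realizable if and only if it is feasible. For a feasible loop and any $\epsilon>0$, one can choose a logistic instance and a $P$-periodic schedule such that:

1. every solution of (3) satisfies (4), and $|F^\star-\min\phi|\le\epsilon$;
2. at each time, at most two of the weights $w_i$ differ from $R$;
3. each $w_i$ equals $R$ outside an $\epsilon$-fraction of the period.

The proof gives each sampled point of the loop its own client, which carries the loss at that point. The schedule lowers a client's availability only while the model passes its point.

## 5 Analysis of the Loss Distribution

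Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. We study

$$
X=\tilde F(x^\tau)/\tilde F^\star\ \ge 1
$$

and denote its law by $\nu_{\eta,T}$. The probability of an event about $x^\tau$ is the expected fraction of rounds in which that event occurs. All proofs are in the appendices.

### 5.1 Auxiliary sequence construction

The upper bound compares the current model with the most recent model whose loss was at most a given level.

**Definition 2.** Fix $\Lambda\ge\tilde F^\star$ and put $z^{-1}=\tilde x$. Let $z^t=x^t$ if $\tilde F(x^t)\le\Lambda$, and let $z^t=z^{t-1}$ otherwise.

**Lemma 2 (Descent above a level).** Suppose Assumptions 1–3 hold and $\eta\le1/(8RL)$. Then

$$
\frac{\mathbb E_t\|x^{t+1}-z^{t+1}\|^2-\|x^t-z^t\|^2}{2\eta\delta}\le-\big(\tilde F(x^t)-R\Lambda\big)\mathbf 1_{\{\tilde F(x^t)>\Lambda\}}+4R\eta L\,\tilde F(x^t)+\Xi,
$$

where $\Xi=\frac{3RH\eta\sigma^2}{2ms}+4RHL\eta_l^2s\sigma^2$.

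### 5.2 Nested loop construction

The *law of a loop* is the law of $\phi(r)$ for $r$ uniform over a period. We write $\bar\phi$ for its mean. The converse builds a loop one level at a time, starting from the highest.

**Lemma 3 (Adding a lower level).** Let $(y,\phi)$ be strictly feasible with law $\nu$. Suppose $l<\min\phi$ and $\bar\phi<Rl$, and let $\pi\in(0,1)$. Then there are strictly feasible loops, with minimum $l$ and maximum $\max\phi$, whose laws converge in total variation to $\pi\,\mathrm{Dirac}(l)+(1-\pi)\nu$.

Only the mean of the old loop is constrained. Its maximum may be far above $Rl$.

### 5.3 Main results

**Theorem 2 (Finite-time tail bound).** Suppose Assumptions 1–3 hold and $\eta\le1/(8RL)$. Define

$$
\mathcal E=8R^2\eta L+\frac1{\tilde F^\star}\left(\frac{\|x^0-\tilde x\|^2}{\eta\delta T}+\frac{3RH\eta\sigma^2}{ms}+8RHL\eta_l^2s\sigma^2\right).
$$

Then, for all $T\ge1$, $\lambda\ge1$ and $k\ge1$,

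$$
\mathbb E\big[(X-R\lambda)\mathbf 1_{\{X>\lambda\}}\big]\le\mathcal E,\tag{5}
$$

$$
\mathbb E(X-\lambda)_+\le(R-1)\lambda^{1-\alpha}+\mathcal E,\tag{6}
$$

$$
\mathbb P\big(F(x^\tau)>k\,HRF^\star\big)\le k^{-\alpha}+\frac{\mathcal E}{(R-1)k}.\tag{7}
$$

For a fixed instance, $\mathcal E\to0$ whenever $\eta\to0$ and $\eta T\to\infty$. The choice $\eta\asymp T^{-1/2}$ gives $\mathcal E=O(T^{-1/2})$.

**Definition 3.** The law of a random variable $Z\ge1$ is *$R$-admissible* if $\mathbb E[Z\mid Z>\lambda]\le R\lambda$ for every $\lambda\ge1$ with $\mathbb P(Z>\lambda)>0$.

Let $d_{\rm BL}$ be the bounded-Lipschitz distance, which metrizes weak convergence.

**Theorem 3 (All limiting loss laws).** Fix $R>1$.

(a) Take any sequence of instances and runs that satisfy the hypotheses of Theorem 2 and have $\mathcal E\to0$. The laws of $X$ are tight, and every weak limit is $R$-admissible.

(b) Let $\nu$ be $R$-admissible, and let $\epsilon>0$ and $\delta\in(0,1/R]$. There are a logistic instance and a periodic schedule, with properties 2 and 3 of Theorem 1, such that under (2)

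$$
\limsup_{\eta\to0}\ \limsup_{T\to\infty}\ d_{\rm BL}(\nu_{\eta,T},\nu)\le\epsilon .
$$

This holds for every $x^0$, $s$ and $\eta_g$, and for all gradient noise satisfying Assumption 3.

**Corollary 1 (Exact worst case).** Fix $H\ge1$, $R>1$ and $\delta\in(0,1/(HR)]$. For every $k\ge1$,

$$
\sup_{\text{instances}}\ \limsup_{\eta\to0}\ \sup_{\text{availability}}\ \limsup_{T\to\infty}\ \mathbb P\big(F(x^\tau)>k\,HRF^\star\big)=k^{-R/(R-1)},
$$

where the suprema range over Assumptions 1–3 with these parameters.

Moreover, the largest $q$-th moment of an $R$-admissible law is $\alpha/(\alpha-q)$ for $1\le q<\alpha$ and is infinite for $q\ge\alpha$. The Pareto law $\mathbb P(Z>\lambda)=\lambda^{-\alpha}$ attains these values.

For example, let $R=2$. In the stationary setting of Example 1, the limiting fraction of rounds above twice the stationary bound is zero. Under non-stationary availability it can be arbitrarily close to $1/4$, and it cannot be larger.

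Two further consequences follow.

- **Equal participation frequencies do not prevent the tail.** In Theorem 3(b), every client's time-averaged probability lies in $[(1-\epsilon)R\delta,R\delta]$.
- **Averaging the iterates restores the stationary bound.** Taking $\lambda=1$ in (6) and using convexity gives $\mathbb EF\big(\frac1T\sum_{t<T}x^t\big)\le H(R+\mathcal E)F^\star$. This is the usual regret bound. The heavy tail concerns individual checkpoints.

### 5.4 Averaging over active clients

**Proposition 1.** Suppose Assumptions 2 and 3 hold. Replace the indicators in (1) by coefficients $\omega_i^t\ge0$ that satisfy $\sum_i\omega_i^t\le m$ and, given $\mathcal F^t$, are independent of the samples of round $t$.

(a) Suppose $\chi_t\delta_i\le\mathbb E_t\omega_i^t\le R\chi_t\delta_i$ for deterministic $\chi_t>0$. Then Theorem 2 holds with $\mathbb P(\tau=t)\propto\chi_t$, after replacing $T$ by $\sum_{t<T}\chi_t$ and $ms$ by $s$ in $\mathcal E$.

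(b) Let $\omega_i^t=m/|\mathcal A^t|$ for $i\in\mathcal A^t$ and $\omega_i^t=0$ otherwise. Suppose Assumption 1 holds, availability is independent across clients and rounds with deterministic probabilities, and $m\delta>1$. Then (a) applies with $R$ replaced by $R\frac{m\delta+1}{m\delta-1}$.

(c) Fix $s$, $\eta_g$ and $\sigma$, and start from $x^0=0$. The rule in (b) approximates every $R$-admissible law in the iterated limit of Theorem 3(b), on a logistic instance with independent availability and $p_i^t\in[\delta,R\delta]$.

By (a), a modulation shared by all clients only changes the clock. The tail comes from changes in the clients' relative availability.

## 6 Conclusion

For convex FedAvg with a vanishing learning rate, non-stationary availability has an exact description. A two-point inequality characterizes the approximable limit cycles, and a conditional-mean inequality characterizes the approximable loss laws. In the worst case, heterogeneity sets the scale of the loss and non-stationarity sets its tail index. These results quantify the error that debiasing methods such as FedAWE are designed to remove. The corresponding laws for least squares, for fixed dimension, and for a fixed number of clients remain open.

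# Appendices

## A Limitations

All results assume convex losses. The converse results are worst-case statements: the dimension, the number of clients and the condition number depend on the target accuracy, and the period is $\Theta(1/\eta)$ rounds. The flow of any single strongly convex instance is bounded, so the Pareto law is approached along a sequence of instances. For averaging over active clients, the upper bound uses weighted rounds and a slightly larger ratio, as stated in Proposition 1.

## B Useful Inequalities

Smoothness and nonnegativity give $\|\nabla F_i\|^2\le2LF_i$. Smoothness between $x'$ and $x$, together with convexity between $x'$ and $z$, gives (see also [17])

$$
\langle\nabla F_i(x'),x-z\rangle\ge F_i(x)-F_i(z)-\tfrac L2\|x'-x\|^2.\tag{8}
$$

Define the local iterates for every client, whether or not it is available, and let $d_i^2=\max_{j\le s}\mathbb E_t\|x_i^{(t,j)}-x^t\|^2$. Minkowski's inequality and the orthogonality of the noise terms give

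$$
d_i\le\eta_l\big(s\|\nabla F_i(x^t)\|+sLd_i+\sqrt s\,\sigma\big).
$$

If $\eta L\le1/8$, then $\eta_lsL\le1/8$, and hence

$$
d_i^2\le4\eta_l^2s\sigma^2+8\eta^2LF_i(x^t).\tag{9}
$$

Finally, we can write

$$
x^t-x^{t+1}=\frac\eta m\sum_{i\in\mathcal A^t}\big(\nabla F_i(x^t)+\Delta_i+n_i\big),\tag{10}
$$

where $\Delta_i=\frac1s\sum_{j<s}\big(\nabla F_i(x_i^{(t,j)})-\nabla F_i(x^t)\big)$ and $n_i$ is the average gradient noise of client $i$. We have $\mathbb E_t\|\Delta_i\|^2\le L^2d_i^2$. Given $\mathcal F^t$, the $n_i$ are independent and centered, with $\mathbb E_t\|n_i\|^2\le\sigma^2/s$.

## C Tracking (Lemma 1)

Let $\mu$ be a common strong convexity constant. The constant $C$ may change from line to line but never depends on $\eta$ or $t$.

We have $\frac12\frac d{dr}\|u\|^2\le-\mu\|u\|^2+C\|u\|$, so $u$ is bounded and therefore Lipschitz in $r$. Put $f_t=\frac1m\sum_i(p_i^t/\delta)F_i$, $u_t=u(t\theta)$ and $e_t=x^t-u_t$. By (2) and (3),

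$$
\|u_{t+1}-u_t+\theta\nabla f_t(u_t)\|\le C\eta^2 .
$$

By (9) and (10),

$$
\|\mathbb E_tx^{t+1}-x^t+\theta\nabla f_t(x^t)\|\le C\eta^2(1+\|e_t\|),\qquad
\mathbb E_t\|x^{t+1}-\mathbb E_tx^{t+1}\|^2\le C\eta^2(1+\|e_t\|^2).\tag{11}
$$

The function $f_t$ is $\mu$-strongly convex and $HRL$-smooth. For small $\eta$, the map $x\mapsto x-\theta\nabla f_t(x)$ is therefore a $(1-\theta\mu)$-contraction. It follows that

$$
\mathbb E_t\|e_{t+1}\|^2\le(1-\theta\mu)\|e_t\|^2+C\eta^2(1+\|e_t\|^2)\le(1-\theta\mu/2)\|e_t\|^2+C\eta^2 .
$$

Since $e_0=0$, iterating proves the lemma. ∎

## D Limit Cycles (Theorem 1)

### D.1 Necessity

The potential in (3) is convex and lies between $\tilde F$ and $R\tilde F$. Hence $\langle\dot u,u-z\rangle\le R\tilde F(z)-\tilde F(u)$ for every $z$. Taking $z=u(r')$ and integrating gives, for $r_1<r_2$,

$$
\tfrac12\|u(r_2)-u(r')\|^2-\tfrac12\|u(r_1)-u(r')\|^2\le\int_{r_1}^{r_2}\big(R\tilde F(u(r'))-\tilde F(u(r))\big)\,dr .
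$$

Shift all times by a large multiple of $P$ and let $\epsilon\to0$ in (4). The same inequality then holds for $(y,\phi)$. Dividing by $r_2-r_1$ and letting $r_2\downarrow r_1$ gives $S\ge0$.

### D.2 Sufficiency

Adding a constant to $\phi$ raises $S$ by $R-1$ times that constant. After an arbitrarily small change of $\phi$, we may therefore assume $S\ge5\gamma$ for some $\gamma>0$. We choose the parameters in this order: the mesh, then $\rho$ and $\mu$, then $B$, then $\zeta$.

**Step 1: a polygon.** Partition one period at times $r_0<\dots<r_N=r_0+P$, with $N\ge3$, including all corners of $y$. Vertex indices are taken modulo $N$. Put

$$
y_n=y(r_n),\qquad\phi_n=\phi(r_n),\qquad h_n=r_n-r_{n-1},\qquad v_n=(y_n-y_{n-1})/h_n .
$$

As the mesh shrinks, $v_n-\dot y(r_n^-)\to0$ uniformly in $n$. For a fine mesh we thus have, for all $n$ and $j$,

$$
\phi_n+\langle v_n,y_n-y_j\rangle\le R\phi_j-4\gamma,\qquad|\phi_n-\phi_{n-1}|\le\gamma.\tag{12}
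$$

Lift the vertices to $Y_j=(y_j,\rho\,\mathbf e_j)\in\mathbb R^d\times\mathbb R^N$, where $\mathbf e_j$ is the $j$-th unit vector. Let $Y(r)$ be their periodic piecewise linear interpolation. On edge $n$ it has velocity $V_n=(Y_n-Y_{n-1})/h_n$.

Choose $\rho,\mu>0$ so small that

$$
E_j:=\langle V_n+\mu\bar wY(r),\,Y_n-Y_j\rangle-\langle v_n,y_n-y_j\rangle\quad\text{satisfies}\quad|E_j|<\gamma\tag{13}
$$

for all $n$, $j$, $r$ and all $\bar w\in[1,R]$.

**Step 2: the clients.** For $x=(x',x'')\in\mathbb R^d\times\mathbb R^N$, define the affine functions

$$
\beta_j(x)=\frac{x''_j}{\rho},\qquad q_0=\sum_j\beta_j-1,\qquad(q_1,\dots,q_d)=x'-\sum_j\beta_jy_j .
$$

These $N+d+1$ functions form a basis of the affine functions on $\mathbb R^{d+N}$. Every $q_a$ vanishes at every vertex, and $\beta_j(Y_n)=\mathbf 1_{\{j=n\}}$.

We use $m=2N+2d+2$ clients, each described by an affine function $\psi_i$:

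- $N$ *carriers*, with $\psi_j=\phi_j\beta_j$;
- $N+2d+2$ *guards*, with the functions $-B\beta_j$ and $\pm Bq_a$.

On the polygon, $(\psi_i)_+=0$ for every guard, and the carriers sum to the linear interpolation of the values $\phi_n$.

**Step 3: the schedule.** Fix $r\in[r_{n-1},r_n)$. Give weight $R$ to every client except carriers $n-1$ and $n$. Put $w_n=1+2\gamma/\phi_n$. This is at most $R$ by (12) with $j=n$.

It remains to choose $w_{n-1}$. Let $\bar w=\frac1m\sum_iw_i$ and $W=V_n+\mu\bar wY(r)$, and consider the affine function

$$
A(x)=\langle W,x-Y_n\rangle+\sum_{j=1}^Nw_j\phi_j\beta_j(x)-w_n\phi_n .
$$

Its values at the vertices are

$$
A(Y_j)=w_j\phi_j-\phi_n-2\gamma-\langle v_n,y_n-y_j\rangle-E_j .
$$

In particular $A(Y_n)=0$. By (12) and (13), $A(Y_j)>0$ whenever $j\ne n$ and $w_j=R$. On the other hand, if $w_{n-1}=1$, then

$$
A(Y_{n-1})<\gamma-2\gamma-h_n\|v_n\|^2+\gamma\le0 .
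$$

The value $A(Y_{n-1})$ is affine in $w_{n-1}$, including its dependence through $\bar w$. It therefore has a unique zero $w_{n-1}\in(1,R)$, which is continuous in $r$ along the edge. We use this weight. The resulting schedule is periodic and has property 2. It has property 3 once the mesh is below $\epsilon P/2$.

**Step 4: a supporting inequality.** Expand $A$ in the basis of Step 2:

$$
A=\sum_jA(Y_j)\beta_j+\sum_{a=0}^dA_aq_a .
$$

The coefficients are bounded uniformly in $r$ and do not depend on $B$. Choose $B$ larger than all their absolute values and larger than $\max\phi$. Since every $A(Y_j)\ge0$,

$$
B\sum_j(-\beta_j)_++B\sum_a|q_a|\ge-A\quad\text{everywhere},
$$

and both sides vanish on edge $n$.

Let $g=\sum_iw_i(\psi_i)_+$. All weights are at least one, so

$$
g(x)\ge\sum_jw_j\phi_j\beta_j(x)-A(x)=w_n\phi_n-\langle W,x-Y_n\rangle,
$$

with equality at $x=Y(r)$. Thus

$$
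g(x)\ge g(Y(r))-\langle W,x-Y(r)\rangle\quad\text{for all }x.\tag{14}
$$

**Step 5: smoothing and attraction.** For $\zeta>0$, set

$$
G_i=\zeta\log(1+e^{\psi_i/\zeta}),\qquad F_i(x)=mG_i(x)+\tfrac\mu2\|x\|^2 .
$$

This is a logistic instance, and $(\psi_i)_+\le G_i\le(\psi_i)_++\zeta$. The convex function $\hat g=\sum_iw_iG_i$ satisfies $g\le\hat g\le g+mR\zeta$. The flow (3) reads $\dot u=-\nabla\hat g(u)-\mu\bar wu$.

Let $e=u-Y$. By convexity and (14), for almost every $r$,

$$
\begin{aligned}
\tfrac12\tfrac d{dr}\|e\|^2&=-\langle\nabla\hat g(u),e\rangle-\langle W,e\rangle-\mu\bar w\|e\|^2\\
&\le\hat g(Y)-\hat g(u)-\langle W,e\rangle-\mu\|e\|^2\\
&\le mR\zeta-\mu\|e\|^2 .
\end{aligned}
$$

Hence every solution satisfies $\limsup_r\|u(r)-Y(r)\|^2\le mR\zeta/\mu$. The $G_i$ are Lipschitz uniformly in $\zeta$, so

$$
\limsup_{r\to\infty}\big|G_i(u(r))-(\psi_i(Y(r)))_+\big|\to0\quad\text{as }\zeta\to0.\tag{15}
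$$

We have $F=\sum_iG_i+\frac\mu2\|x\|^2$. The last sentence of Step 2 now gives (4) when the mesh, $\rho$, $\mu$ and $\zeta$ are small enough.

Finally, let $j_0$ minimize $\phi_j$. Everywhere,

$$
F\ge\phi_{j_0}\sum_j\beta_j+B|q_0|\ge\phi_{j_0},
$$

while $F(Y_{j_0})\le\phi_{j_0}+m\zeta+\frac\mu2\|Y_{j_0}\|^2$. So $F^\star$ is as close to $\min\phi$ as we wish. ∎

## E Finite-Time Bound (Lemma 2 and Theorem 2)

**Proof of Lemma 2.** The point $z^t$ is $\mathcal F^t$-measurable and satisfies $\tilde F(z^t)\le\Lambda$. Moreover,

$$
\|x^{t+1}-z^{t+1}\|\le\|x^{t+1}-z^t\|,
$$

because the left side is either zero or equal to the right side.

Put $D=\frac1m\sum_ic_id_i^2$. By (9),

$$
D\le4H\eta_l^2s\sigma^2+8\eta^2L\tilde F(x^t).\tag{16}
$$

If $\tilde F(x^t)\le\Lambda$, then $z^t=x^t$ and $\langle x^t-x^{t+1},x^t-z^t\rangle=0$. Otherwise, (8), Assumption 1 and $F_i\ge0$ give

$$
\begin{aligned}
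\mathbb E_t\langle x^t-x^{t+1},x^t-z^t\rangle&\ge\frac\eta m\sum_ip_i^t\Big(F_i(x^t)-F_i(z^t)-\frac L2d_i^2\Big)\\
&\ge\eta\delta\Big(\tilde F(x^t)-R\Lambda-\frac{RL}2D\Big).
\end{aligned}
$$

In both cases, split (10) into its three sums. Jensen's inequality for the first two and independence for the third give

$$
\mathbb E_t\|x^{t+1}-x^t\|^2\le3\eta^2\delta R\Big(2L\tilde F(x^t)+L^2D+\frac{H\sigma^2}{ms}\Big).
$$

Expand $\|x^{t+1}-z^t\|^2$ and divide by $2\eta\delta$. This yields the indicator term of the lemma and an error of at most

$$
\frac{RL}2(1+3\eta L)D+3R\eta L\tilde F(x^t)+\frac{3RH\eta\sigma^2}{2ms}.
$$

The first summand is at most $RLD$. By (16) and $8\eta L\le1$, the error is at most $4R\eta L\tilde F(x^t)+\Xi$. ∎

**Proof of Theorem 2.** Apply Lemma 2 with $\Lambda=\lambda\tilde F^\star$, take expectations and sum over $t$. Since $\|x^0-z^0\|\le\|x^0-\tilde x\|$,

$$
\mathbb E\big[(X-R\lambda)\mathbf 1_{\{X>\lambda\}}\big]\le J+4R\eta L\,\mathbb EX,\qquad J=\frac1{\tilde F^\star}\Big(\frac{\|x^0-\tilde x\|^2}{2\eta\delta T}+\Xi\Big).
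$$

Here $\mathbb EX$ is finite because the iterates have finite second moments. For $\lambda=1$, the left side is at least $\mathbb EX-R$. Since $4R\eta L\le\frac12$, we obtain $\mathbb EX\le2(R+J)$. The right side is therefore at most $2J+8R^2\eta L=\mathcal E$, which proves (5).

Let $I(\lambda)=\mathbb E(X-\lambda)_+$. This function is Lipschitz, with $I'(\lambda)=-\mathbb P(X>\lambda)$ almost everywhere. Inequality (5) is equivalent to

$$
I(\lambda)-\mathcal E\le(R-1)\lambda\,\mathbb P(X>\lambda).\tag{17}
$$

Since $\alpha-1=1/(R-1)$, it follows that $\lambda^{\alpha-1}(I(\lambda)-\mathcal E)$ is non-increasing on $[1,\infty)$. By (17), its value at $\lambda=1$ is at most $R-1$. This proves (6).

Finally, $F\le\tilde F$ and $\tilde F^\star\le HF^\star$, so the event in (7) implies $X>Rk$. By Markov's inequality, its probability is at most $I(k)/((R-1)k)$. Now (6) gives (7). ∎

## F Limiting Laws (Lemma 3, Theorem 3 and Corollary 1)

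**Proof of Lemma 3.** Shift time so that $\phi(0)=\min\phi=:l'$. Then $l<l'\le\bar\phi<Rl$.

We first add one coordinate. The function

$$
\Psi(r)=\int_0^r(\bar\phi-\phi)-\tfrac12\|y(r)\|^2
$$

is periodic and piecewise $C^1$. For large $K$, put $b=\sqrt{K^2+2\Psi}$ and $\hat y=(y,b)$. Both $\dot b(r)$ and $b(r)-b(r')$ are $O(1/K)$, uniformly in $r$ and $r'$. The slack thus changes by $O(K^{-2})$, and we can fix $K$ so that $(\hat y,\phi)$ is strictly feasible. By construction,

$$
\langle\dot{\hat y}(r),\hat y(r)\rangle=\bar\phi-\phi(r).\tag{18}
$$

The new loop has four stages:

1. Rest at the origin, at level $l$, for time $nP\pi/(1-\pi)$.
2. Move the pair (position, level) linearly from $(0,l)$ to $(\hat y(0),l')$ in time $U$.
3. Follow $(\hat y,\phi)$ for $n$ periods.
4. Reverse stage 2.

Suppose $r$ lies in stage 3. If $r'$ also lies in stage 3, the slack is bounded below by strict feasibility. If $r'$ lies in stage 1, then (18) gives $S=Rl-\bar\phi>0$. The slack is affine in the position and level at $r'$. For $r'$ in stages 2 and 4, it is therefore a convex combination of the previous two cases.

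Suppose $r$ lies outside stage 3. The level at $r$ is at most $l'$, and the speed is at most $\|\hat y(0)\|/U$. The diameter of the loop does not depend on $U$ or $n$. Hence $S\ge Rl-l'-O(1/U)$, which is positive for a large fixed $U$.

The new loop is thus strictly feasible. As $n\to\infty$, stages 2 and 4 take a vanishing fraction of the period, and the law converges as claimed. ∎

**Proof of Theorem 3(a).** Tightness follows from $\mathbb EX\le R+\mathcal E$. Let $Z$ be a weak limit. At each $\lambda\ge1$ that is not an atom of $Z$, the right side of (17) converges, and $I(\lambda)$ is lower semicontinuous under weak convergence. Hence

$$
\mathbb E(Z-\lambda)_+\le(R-1)\lambda\,\mathbb P(Z>\lambda).
$$

Both sides are right-continuous in $\lambda$, so the inequality holds for all $\lambda\ge1$. This is $R$-admissibility. ∎

**Proof of Theorem 3(b).** We pass from $\nu$ to a finite law, then to a loop, and then to FedAvg.

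*A finite law.* Let $Z\sim\nu$. For an integer $n\ge2$, put $\epsilon_n=\frac2{n(R-1)}$ and

$$
Z_n=\min\{\lceil nZ\rceil/n,\ n\}+\epsilon_n .
$$

If $\lambda\in[1,n)$ is a multiple of $1/n$, then $\{Z_n>\lambda+\epsilon_n\}=\{Z>\lambda\}$. When this event has positive probability,

$$
\mathbb E[Z_n\mid Z_n>\lambda+\epsilon_n]\le R\lambda+\tfrac1n+\epsilon_n<R(\lambda+\epsilon_n).
$$

Mix the law of $Z_n$ with an atom of mass $1/n$ at $1+\epsilon_n$. This does not change the conditional means above. The resulting variable $Z_n'$ has finitely many atoms $1+\epsilon_n=l_0<\dots<l_M$, and

$$
\mathbb E[Z_n'\mid Z_n'>l_j]<Rl_j\qquad(j<M).\tag{19}
$$

As $n\to\infty$, the law of $Z_n'/l_0$ converges weakly to $\nu$.

*A loop.* We show by downward induction on $j$ that the law of $Z_n'$ given $Z_n'\ge l_j$ is a total variation limit of laws of strictly feasible loops with minimum $l_j$ and maximum $l_M$.

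For $j=M$, take a constant loop, whose slack is $(R-1)l_M>0$. Suppose the claim holds for $j+1$. The levels are bounded, so by (19) every sufficiently accurate loop for $j+1$ has mean below $Rl_j$. Apply Lemma 3 with $l=l_j$ and $\pi=\mathbb P(Z_n'=l_j\mid Z_n'\ge l_j)$. This proves the claim for $j$.

The case $j=0$ gives a feasible loop for which the law of $\phi/\min\phi$ is as close to $\nu$ as we wish.

*FedAvg.* Realize this loop by Theorem 1. For $r$ uniform on $[0,T\theta]$ and $T\to\infty$, the law of $F(u(r))/F^\star$ is then arbitrarily close to that of $\phi/\min\phi$. The flow is bounded and Lipschitz, and $F$ is smooth. Lemma 1 therefore gives

$$
\mathbb E|F(x^t)-F(u(r))|\le C\sqrt\eta\qquad\text{for all }t\text{ and }r\in[t\theta,(t+1)\theta].\tag{20}
$$

Letting $T\to\infty$ and then $\eta\to0$ completes the proof. ∎

**Proof of Corollary 1.** The upper bound is (7).

For the lower bound, let $Z$ have the Pareto law of index $\alpha$. It satisfies $\mathbb E[Z\mid Z>\lambda]=R\lambda$ for all $\lambda\ge1$. Fix $k'>k$, and put $Z'=Z$ on $\{Z\le k'\}$ and $Z'=Rk'$ otherwise. For $\lambda<k'$, this changes neither the event of exceeding $\lambda$ nor the conditional mean. For $\lambda\ge k'$, we have $Z'\le R\lambda$. So $Z'$ is $R$-admissible, and it has an atom of mass $(k')^{-\alpha}$ at $Rk'$.

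The preceding proof now gives a feasible loop with

$$
\phi/\min\phi>R(k+k')/2
$$

on a fraction at least $(k')^{-\alpha}-\epsilon$ of its period. Realize this loop as in Appendix D.2. Then divide the loss of carrier $j_0$ by $H$ and raise its base rate to $H\delta$. The flow (3) does not change.

The new global objective satisfies

$$
F^\star\le F(Y_{j_0})\le\phi_{j_0}/H+m\zeta+\tfrac\mu2\|Y_{j_0}\|^2,\qquad F\ge\sum_{i\ne j_0}G_i .
$$

Outside the two edges at $Y_{j_0}$, (15) shows that $\sum_{i\neq j_0}G_i(u(r))$ is arbitrarily close to $\phi(r)$ for large $r$. For a sufficiently accurate realization, $F(u(r))$ therefore exceeds $kHRF^\star$ by a fixed margin on a long-run fraction at least $(k')^{-\alpha}-2\epsilon$ of the time. Estimate (20), applied to the new instance, transfers this to FedAvg. Let $\epsilon\to0$ and $k'\downarrow k$.

For the moments, let $Z''$ be any $R$-admissible variable. It satisfies (17), and hence (6), with $\mathcal E=0$. The Pareto variable satisfies (6) with equality. For $q\ge1$,

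$$
\mathbb E(Z'')^q=1+q\,\mathbb E(Z''-1)+q(q-1)\int_1^\infty\lambda^{q-2}\,\mathbb E(Z''-\lambda)_+\,d\lambda .
$$

Thus $\mathbb E(Z'')^q\le\mathbb EZ^q$. The latter equals $\alpha/(\alpha-q)$ for $q<\alpha$ and is infinite otherwise. ∎

## G Averaging over Active Clients (Proposition 1)

**(a)** Since $\sum_i\omega_i^t\le m$, Jensen's inequality gives

$$
\Big\|\frac1m\sum_i\omega_i^tv_i\Big\|^2\le\frac1m\sum_i\omega_i^t\|v_i\|^2
$$

for any vectors $v_i$. Use this for all three sums in (10). The proof of Lemma 2 then gives the same inequality with denominator $2\eta\delta\chi_t$ and with $s$ in place of $ms$. Multiply by $\chi_t$ and sum over $t$. The rest of the proof of Theorem 2 is unchanged.

**(b)** Let $\Sigma_t=\sum_jp_j^t\ge m\delta$, and let $N_i$ count the available clients other than $i$. By independence, $\mathbb E\omega_i^t=mp_i^t\,\mathbb E\frac1{1+N_i}$. Jensen's inequality and $1-x\le e^{-x}$ give

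$$
\frac1{\Sigma_t+1}\le\mathbb E\frac1{1+N_i}=\int_0^1\prod_{j\ne i}(1-p_j^tv)\,dv\le\frac1{\Sigma_t-1}.\tag{21}
$$

Take $\chi_t=m/(\Sigma_t+1)$.

**(c)** Take the instance and schedule of Theorem 3(b), with $m$ clients, and replace each client by $M$ copies. Cut the time axis into consecutive intervals $J_t$ with $\int_{J_t}\bar w=\eta$. Give each copy of client $i$ the probability $\frac\delta{|J_t|}\int_{J_t}w_i$. By (21),

$$
\eta\,\mathbb E\omega_i^t=\big(1+O(1/M)\big)\int_{J_t}w_i .
$$

Repeat Appendix C with $u_t$ the value of the flow at the left end of $J_t$, with $f_t$ the average potential over $J_t$, and with $\theta$ replaced by $|J_t|\in[\eta/R,\eta]$. The constants do not depend on $M$. The only new term is $C\eta M^{-1}(1+\|e_t\|)$ in the first bound of (11). For large $M$ and small $\eta$, this gives

$$
\sup_t\mathbb E\|e_t\|^2\le C(\eta+1/M).
$$

By property 2 of Theorem 1, $\bar w\in[R(1-2/m),R]$. The lengths $|J_t|$ thus agree up to a factor $1-2/m$. Sampling a round uniformly therefore differs from sampling it in proportion to $|J_t|$ by $O(1/m)$ in total variation. Refining the mesh makes $m$ as large as we wish. Choosing $M$ large afterwards proves the claim. ∎
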